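# Double-Mode Energy Management under Persistent Switching via an Event-Triggered Algorithm with Graph-Dependent Message Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Li, Gao, Gao, Zhang and Zhou gives event-triggered convergence to a KKT point of the multi-energy management problem in a fixed mode. Using a different algorithm, this paper extends the guarantee to modes, loads and tariffs that never stop switching, and bounds the resulting traffic. The costs are strongly convex, the local sets are closed and convex, and optimal prices exist and stay bounded. The graph is fixed, connected and known at design time, and one node coordinates price updates. Whenever no message is pending, the dispatch is exactly optimal after a locally known load correction of at most $Q$ per participant. If switching stops and $Q\to0$, the algorithm converges to a KKT point. For fixed $Q$ and a single switching participant, such as the main-network agent, a switch of size $Q$ costs $O(h)$ amortized messages in the entire $N$-node network. Here $h\le\log N$ is an index of ball growth around that participant. This order is optimal on every connected graph among reactive protocols, which act only on switches and messages. If all participants may switch, the optimal order is $\log\log N$ on grids and $\log^*N$ on bounded-degree expanders. On any graph it is at most the square of the largest index, and deterministic reactive protocols need the square on paths.**

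***Index Terms*—Multi-energy systems, mode switching, event-triggered algorithm, message complexity.**

## I. Introduction

A multi-energy system must balance power, heat and gas at minimum cost while its data change. Loads move, devices fail, and the system alternates between islanded and network-connected operation. Li et al. [1] described both modes by one energy management problem (EMP). Their Theorem 1 states that a dynamic event-triggered Newton-Raphson algorithm converges asymptotically to a Karush-Kuhn-Tucker (KKT) point. The theorem concerns fixed data and does not bound the communication caused by switching.

Much is known for fixed data. Initialization-free dynamics with local constraints were given in [2], and a positive minimum inter-event time was obtained by sampling in [3]. Event-triggered methods attain an $O(1/k)$ rate for general convex costs [4]. They converge linearly for smooth strongly convex costs on directed [5] or switching [6] graphs, and fixed-time designs have been reported [7]. Superlinear convergence for smooth problems is available through exact finite-time consensus [8]. Time-varying allocation in open networks is studied in [9]. To our knowledge, these analyses give no bound sublinear in $N$ on the network-wide traffic per switch. Even one network-wide round after each switch already costs order $N$.

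The closest communication results come from computer science. Afek, Awerbuch, Plotkin and Saks [10] distributed identical permits through a hierarchy of bins. Their cost is $O(\log^2N)$ messages per request when there are order $N$ requests and a constant fraction of spare permits. Emek and Korman [11] related that problem on a path to online labeling, whose tight deterministic bound was proved in [12]. Aggarwal, Chandra and Snir [13] found the overheads $\log N$, $\log\log N$ and $\log^*N$ for reading data in memory hierarchies with block transfer. We borrow the bins of [10], the reduction of [11] and the staged buffering of [13]. What we add is a cost analysis for each individual graph, constructions that let all nodes share the buffers, and the coupling to a constrained EMP.

The contributions are as follows, under the assumptions of Section II.

1) The convergence conclusion of [1, Theorem 1] is obtained with arbitrary finite delays and any prescribed minimum inter-event times. It is extended to a KKT guarantee under persistent switching.

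2) For one switching participant and fixed tolerance, the optimal worst-case amortized message cost of reactive protocols is determined, up to a constant factor, on every connected graph.

3) When balls of radius $r$ grow at least like $r^{1+\alpha}$ with $\alpha>0$, this cost is attained for all participants simultaneously. On grids and expanders it is far below the $\log^2N$ of [10].

4) On an arbitrary graph, allowing all participants to switch at most squares the cost. On paths, deterministic reactive protocols cannot avoid this.

## II. System Model and Problem Formulation

### A. Double-Mode Energy Management

Number the participants, including the main-network (MN) agent, by $i=1,\dots,N$, with $N\ge2$. Problem (30)–(32) of [1] is

$$\min\sum_i W_i(x_i)\quad\text{s.t.}\quad\sum_i(B_ix_i-d_i)=0,\quad x_i\in\Omega_i\subset\mathbb R^m, \tag{1}$$

where $B_i=\pm I_m$ and $d_i$ is the load. In [1], $m=3$.

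*Assumption 1:* At all times, $\Omega_i$ is nonempty, closed and convex. The cost $W_i$ is finite, lower semicontinuous and $\mu_i$-strongly convex on $\Omega_i$, where $\mu_i\ge\mu>0$ and participant $i$ knows $\mu_i$.

For a price $y\in\mathbb R^m$, let

$$\psi_i(y)=\max_{x\in\Omega_i}\{y^T(B_ix-d_i)-W_i(x)\}. \tag{2}$$

Write $X_i(y)$ for the maximizer and $e_i(y)=B_iX_i(y)-d_i$ for the excess supply. Put $\Psi=\sum_i\psi_i$ and $E=\sum_ie_i$. The KKT multipliers of (1) are the zeros of $E$.

Islanding is modeled by giving the MN agent the set $\{0\}$. If its processor is also shut down, it is attached as a leaf and its neighbor performs its role.

### B. Switching Model

A *switch* changes the data of one participant in a given nonempty set $S$. Only finitely many switches occur in a bounded interval, and no dwell time is imposed. The $k$th switch occurs at time $t_k$ at participant $i_k$. Its size is

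$$\Delta_k=\sup_y\|e_{i_k}^{\rm new}(y)-e_{i_k}^{\rm old}(y)\|_1 .$$

For a load step, this is the size of the step. For a mode change, it is at most the sum of the exchange limits of the MN agent.

The algorithm uses an arbitrary reference price $y^0$. It occasionally runs a *clearing* on copies of the data that the participants have frozen.

*Assumption 2:* There is $Y<\infty$ such that every current problem and every frozen problem has a multiplier within distance $Y$ of $y^0$.

The value of $Y$ need not be known. If only one participant switches, or no switch overlaps a clearing, every frozen problem is a problem that actually occurred. For fixed data, Assumption 2 says only that a KKT point exists, which [1] also uses.

Each participant stores a price $y_i$, a dispatch $x_i$ and a residual $r_i$. The state is called *$Q$-KKT* if

$$y_1=\dots=y_N,\quad x_i=X_i(y_i),\quad \sum_i(B_ix_i-d_i-r_i)=0,\quad \|r_i\|_\infty\le Q. \tag{3}$$

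Such a state is an exact KKT point for the loads $d_i+r_i$, and each participant knows its own correction. In [1], the negative of the right-hand side of (34) plays the role of $r_i$.

## III. Transformation and Distributed Algorithm

### A. Distributed Communication Network Topology

The graph $G$ is fixed, undirected and connected, with diameter $D$. Links are reliable and first-in first-out, with arbitrary finite delays. One *message* is one transmission over one link, containing $O(m)$ real numbers and routing labels. Local computations are instantaneous. The network is *silent* when no message is queued or in transit. Logarithms are to base 2.

Let $\mathcal B_i(r)$ be the ball of radius $r$ about node $i$. Order the nodes by distance from $i$, with ties broken in a fixed way, and set $n_0(i)=N$. Let $A_j(i)$ consist of the first $n_j(i)$ nodes, and define

$$\rho_j(i)=\max_{v\in A_j(i)}\operatorname{dist}(i,v),\qquad n_{j+1}(i)=\max\{1,\lfloor\rho_j(i)/2\rfloor\}. \tag{4}$$

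The *growth index* $h(i)$ is the first $j$ with $n_j(i)=1$. Each $A_j(i)$ is connected, so $\rho_j\le n_j-1$. Therefore

$$\rho_j\le3n_{j+1}\ \text{ for all }j,\qquad n_{j+1}\le n_j/2\ \text{ for }j<h(i). \tag{5}$$

In particular, $1\le h(i)\le\log N$. Also, $D\le2\rho_0(i)$.

We say that $G$ has *superlinear growth*, with constants $a,\alpha>0$, if

$$|\mathcal B_i(r)|\ge\min\{N,ar^{1+\alpha}\}\quad\text{for all } i\text{ and all integers } r\ge1. \tag{6}$$

### B. Main Algorithm

The price is held fixed while the imbalance caused by switches is stored in the residuals. Small amounts are stored nearby. They move farther only after enough has accumulated to pay for the distance.

The storage is organized as a rooted tree of *accounts*. Account $c$ has a host node and a list of distinct nodes, each of which holds a *slot* of size $\sigma_c$. Its capacity $p_c$ is $\sigma_c$ times the length of the list. It also has an access number $b_c\ge1$: the host can reach any $\ell$ consecutive list members, along fixed routes, with at most $4b_c+16\ell$ messages. We require three properties.

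- **(P1)** Each $i\in S$ hosts an *entry account*. It has no children, its list is $\{i\}$, and its slot size is $1/4$.
- **(P2)** The *top account* has slot size $1/4$, capacity at least $N/32$ and access number at most $D+1$. Its host is the *coordinator*.
- **(P3)** At each node, the slots of all other accounts have total size at most $1/4$.

Appendix A constructs such trees. Balances and slot values are kept separately for each carrier.

Choose a continuous, positive, nonincreasing tolerance $Q(t)$. The algorithm has three parts.

*1) Clearing.* The coordinator starts a new epoch, sets $\delta=Q(t)/2$, and announces this along a spanning tree. On receipt, each node zeroes its balances and slots, freezes a copy of its data, and suspends deposits. All messages carry their epoch number, and messages from older epochs are dropped.

The coordinator can evaluate the frozen $\Psi$ and $E$ at any price by summation along the spanning tree, using $2(N-1)$ messages. It first obtains $L=\sum_i1/\mu_i$ and $g=\|E(y^0)\|$. If $g=0$, it selects $y^0$. Otherwise, for $k=0,1,\dots$ and $\eta=2^{-2^k}$, it applies the ellipsoid method with relative accuracy $\eta^5/8$ to

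$$f_\eta(y)=\Psi(y)+\tfrac12\eta L\|y-y^0\|^2,\qquad \|y-y^0\|\le g/(\eta L). \tag{7}$$

It selects the first output $y$ with $\|E(y)\|\le N\delta/4$.

The coordinator then announces $y$ and $\bar e=E(y)/N$. Node $i$ sets $y_i=y$, sets $\hat e_i$ to its frozen value of $e_i(y)$, and resumes deposits.

A clearing starts at time $0$. When none is running, another starts if $Q(t)\le\delta$, a request arrives, or the top account overflows.

*2) Deposits.* Node $i$ always uses $x_i=X_i(y_i)$ for its current data. Whenever it is not suspended and $e_i(y_i)\ne\hat e_i$, it performs

$$u\leftarrow(e_i(y_i)-\hat e_i)/\delta,\qquad \hat e_i\leftarrow e_i(y_i). \tag{8}$$

If $\|u\|_1>N$, it sends a request to the coordinator. Otherwise it deposits $u$ in its entry account.

*3) Transfers.* An account adds each incoming amount to its balance $z_c$. It overflows if

$$|z_c|\ge p_c. \tag{9}$$

An overflowing account other than the top sends its whole balance to its parent along a shortest path and sets $z_c=0$. After processing an amount, the host rewrites the slots whose values have changed. The value of slot $\ell$ is

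$$\operatorname{sign}(z_c)\min\{\sigma_c,\max\{0,|z_c|-(\ell-1)\sigma_c\}\}. \tag{10}$$

These values add up to $z_c$. The residual of node $i$ is

$$r_i=\bar e+\delta\cdot(\text{sum of the slot values held by }i). \tag{11}$$

Finally, node $i$ may choose any $\tau_i>0$. It transmits its entire queue as soon as the queue is nonempty and $\tau_i$ has elapsed since its previous transmission. Its inter-event times are thus at least $\tau_i$.

For an account $c$ with parent $c'$, define

$$\gamma(c)=\frac{\operatorname{dist}(c,c')+b_{c'}}{p_c}+\frac1{\sigma_c}, \tag{12}$$

where the distance is between the hosts. Put $\gamma(\text{top})=4$. Let $\Gamma_i$ be the sum of $\gamma$ along the chain from the entry account of $i$ to the top.

**Theorem 1:** For every connected $G$ and every $S$, there is an account tree, independent of the problem data, for which the following statements hold under Assumptions 1 and 2, from arbitrary initial prices.

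1) If switching stops and $Q(t)\to0$, the dispatch and the prices converge to a KKT point of the final problem. If, moreover, delays are bounded and $Q(t)=Q(0)e^{-\lambda t}$ with $\lambda>0$, the dispatch converges exponentially.

2) At every silent time the state is $Q(t)$-KKT, and the current optimum $x^*$ satisfies

$$\frac1N\|x-x^*\|^2\le\frac{3\sqrt m\,YQ(t)}{\mu}. \tag{13}$$

3) Put $\omega_k=\min\{N,\Delta_k/Q(t_k)\}$ and $K=m^2\log(2+Y/(\mu Q(t)))$. The number $M(t)$ of messages generated in the whole network up to time $t$ satisfies

$$M(t)\le C\sum_{t_k\le t}(\Gamma_{i_k}+K)\,\omega_k+CNK\Big(1+\log\frac{Q(0)}{Q(t)}\Big), \tag{14}$$

with an absolute constant $C$. If each message arrives within time $T$ of being queued, the network is silent throughout $[0,t]$ except for a total duration of at most $TM(t)$.

4) With $H=\max_{i\in S}h(i)$, every $i\in S$ satisfies

$$\Gamma_i=\begin{cases}O(h(i)),& |S|=1,\\ O_{a,\alpha}(h(i)),& G\text{ satisfies (6)},\\ O(H^2),&\text{in general.}\end{cases} \tag{15}$$

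Part 4) is proved in Appendix A, and parts 1)–3) in Appendix C.

*Remark 1:* Part 1) recovers the conclusion of [1, Theorem 1]. It rests on classical tools, namely Tikhonov regularization and the ellipsoid method. The main improvement lies in parts 2)–4). For constant $Q$, the last term of (14) is paid only once, and $K$ does not depend on $N$ or $G$.

A protocol is called *reactive* if, after its initialization, a node acts only in response to its own switch or to a received message. Message length, memory and computation are unrestricted. For constant $Q$, the proposed algorithm is reactive, with the waiting times $\tau_i$ counted as delays.

**Theorem 2:** Let $m=1$, $B_i=1$, $W_i(x)=x^2/2$ and $\Omega_i=\mathbb R$, with zero initial loads and constant $Q$. Consider a reactive protocol that reaches a silent $Q$-KKT state initially and after each switch. In both cases below, there are arbitrarily long sequences of load steps $\pm Q$, applied at silent times and keeping the multiplier in $[0,8Q]$, with the stated cost.

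1) For every connected $G$ and every node $o$, steps at $o$ alone force an average of at least $h(o)/68$ messages per step. This also holds on every run of a randomized protocol that always meets the requirement.

2) If $G$ is a path and the protocol is deterministic, steps at suitably chosen nodes force an average of $\Omega(\log^2N)$ messages per step.

The proof is given in Appendix D. On these instances $\omega_k=1$, and $K=O(1)$ for $y^0=0$. Hence the first two bounds of (15) are optimal graph by graph, and the third is optimal on paths for deterministic protocols.

*Remark 2:* In Theorem 2, a load step has the same effect on $e_o$ as a step in the linear cost coefficient. Part 1) therefore also covers tariff changes at the MN agent.

### C. Benefits and Limits of the Implementation

No cost function is transmitted, no differentiability is needed, and switches may overlap with messages still in transit. Unlike [1], however, the algorithm solves the local problems (2) exactly and uses a coordinator. Its design also uses the whole graph, whereas the only global graph quantity in the gains of [1] is the algebraic connectivity.

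We do not claim that $K$ is optimal. On graphs not covered by the matching bounds, a gap between $H$ and $H^2$ remains. Theorem 2 does not cover clock-driven protocols.

## IV. Case Studies

The following cases are analytical, and no simulations are reported. The radius needed to collect $n\ge2$ nodes is $\Theta(n)$ on a path and $\Theta(n^{1/q})$ on a $q$-dimensional grid with equal sides. It is $\Theta(\log n)$ on a bounded-degree expander or a complete binary tree. Iterating (4) gives $h=\Theta(\log N)$, $\Theta(\log\log N)$ for fixed $q\ge2$, and $\Theta(\log^*N)$, respectively. All of these graphs except the path satisfy (6). For example, a central node of the $1000\times1000$ grid has $n_j=10^6,500,8,1$, so its index is 3.

Theorems 1 and 2 give Table I for fixed $m$ and fixed $Y/(\mu Q)\ge8$.

TABLE I. OPTIMAL WORST-CASE AMORTIZED MESSAGES PER SWITCH OF SIZE $Q$, FOR DETERMINISTIC REACTIVE PROTOCOLS

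| Network | One node switches | All nodes may switch |
|---|---|---|
| Path | $\Theta(\log N)$ | $\Theta(\log^2N)$ |
| Grid of fixed dimension $q\ge2$ | $\Theta(\log\log N)$ | $\Theta(\log\log N)$ |
| Bounded-degree expander, complete binary tree | $\Theta(\log^*N)$ | $\Theta(\log^*N)$ |
| Bounded diameter | $\Theta(1)$ | $\Theta(1)$ |

## V. Conclusion

Event-triggered convergence in a fixed mode has been extended to a KKT guarantee under persistent switching. For reactive protocols at fixed tolerance, the growth index gives the optimal message cost when one participant switches or when the graph has superlinear growth. It remains open to find the exact cost on every graph when all participants switch.

## Appendix

### A. Choice of Parameters

**Lemma 1:** Let $A$ be a connected set of $n$ nodes containing $c$, and let $b=1+\max_{v\in A}\operatorname{dist}(c,v)$. Every $A'\subset A$ with $|A'|\ge n/2$ contains a list of at least $n/8$ nodes with access number $b$ from $c$. Every prefix of the list has the same access number.

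*Proof:* A depth-first tour of a spanning tree of $A$ has $2n-1$ positions. Mark the first visit to each node of $A'$. Cut the tour into pieces of $b$ positions, the last possibly shorter. Since $b\le n$, there are at most $3n/b$ pieces.

Discard every piece with fewer than $b/8$ marks. At most $3n/8$ marks are lost, so at least $n/8$ remain. List them in tour order.

Any $\ell$ consecutive entries meet at most $2+8\ell/b$ retained pieces. A piece is served by going from $c$ to its start and following it, which takes at most $2b$ messages. The total is at most $4b+16\ell$. ∎

Applying Lemma 1 to the whole graph, from any host, gives (P2). The entry accounts are prescribed by (P1). It remains to choose the intermediate accounts.

*1) One switching node.* Let $S=\{o\}$. For $1\le j<h(o)$, place a level-$j$ account at $o$ with slot size $1/4$. Obtain its list from Lemma 1 with $A=A_j(o)$ and $A'=A_j(o)\setminus A_{j+1}(o)$, which is allowed by (5). These lists are disjoint, so (P3) holds.

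Regard the entry account as level $h(o)$ and the top as level 0. Make level $j-1$ the parent of level $j$. For $j\ge1$, level $j$ has capacity at least $n_j/32$. The numerator in (12) is at most $3\rho_{j-1}+1\le10n_j$. Thus $\gamma=O(1)$ at each level, and $\Gamma_o=O(h(o))$.

*2) Arbitrary graphs.* For each $1\le j<H$, scan $i\in S$ in order of increasing $\rho_j(i)$. Keep $i$ if $\mathcal B_i(\rho_j(i))$ is disjoint from the balls already kept at this level. Every $i\in S$ then has a kept node $c$ with

$$\rho_j(c)\le\rho_j(i),\qquad\operatorname{dist}(i,c)\le2\rho_j(i). \tag{16}$$

Each kept $c$ hosts a level-$j$ account with slot size $1/(4H)$. Its list comes from Lemma 1 with $A=A'=A_j(c)$. Lists at one level are disjoint, so (P3) holds.

The entry accounts form level $H$, and the top is level 0. A level-$j$ account takes its parent from (16) at level $j-1$, or takes the top if $j=1$. If it is hosted by $c$, its capacity is at least $n_j(c)/(32H)$. The numerator in (12) is at most $3\rho_{j-1}(c)+1\le10n_j(c)$. Hence $\gamma=O(H)$ and $\Gamma_i=O(H^2)$.

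*3) Superlinear growth.* Here the slots must keep constant size, so lists at different scales must avoid each other. Put $\beta=\alpha/3$. Choose an even integer $s_*$, depending only on $a$ and $\alpha$, such that

$$as_*^\beta\ge16,\qquad\sum_{k\ge0}(16^ks_*)^{-\beta}\le\frac1{16}. \tag{17}$$

The *scales* are the numbers $s=16^ks_*<D/2$. No ball of such a radius is the whole graph. Therefore (6) and (17) give

$$s^{-\beta}|\mathcal B_i(s)|\ge16s^{1+\beta}. \tag{18}$$

At each scale, scan all nodes in order of decreasing $|\mathcal B_i(s)|$. Keep a node if its distance from every node already kept at this scale exceeds $4s$. Every $i$ then has a kept node $\pi_s(i)$ with

$$\operatorname{dist}(i,\pi_s(i))\le4s,\qquad|\mathcal B_{\pi_s(i)}(s)|\ge|\mathcal B_i(s)|. \tag{19}$$

Each kept $c$ hosts an account $(c,s)$ with slot size $1/4$ and list length

$$\ell(c,s)=\lceil s^{-\beta}|\mathcal B_c(s)|\rceil\le2s^{-\beta}|\mathcal B_c(s)|.$$

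*Disjoint lists.* Treat the scales in increasing order. Define the territory of $(c,s)$ as the union of $\mathcal B_c(s)$ and those maximal territories of smaller scales that meet this ball. We claim that:

- the territory is connected and lies in $\mathcal B_c(2s)$;
- territories at the same scale are disjoint;
- a territory contains every territory of a smaller scale that it meets.

By induction, earlier territories are connected and have diameter at most $s/4$ in $G$. This gives the first claim, and the separation of the centers gives the second. The maximal earlier territories are pairwise disjoint, and each is either included whole or missed. This gives the third.

Each list will be chosen inside its own territory. Consider a new territory $\mathcal T$. By the claims, lists of a smaller scale $s'$ occupy at most $2(s')^{-\beta}|\mathcal T|$ of its nodes. By (17), all earlier lists together occupy at most $|\mathcal T|/8$. Lemma 1 now supplies at least $|\mathcal T|/8\ge\ell(c,s)$ unused nodes, with access number at most $2s+1$. Keep the first $\ell(c,s)$. All intermediate lists are then disjoint, so (P3) holds.

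*Parents.* The parent of the entry account of $i$ is $(\pi_{s_*}(i),s_*)$, or the top if there are no scales. In both cases $\gamma=O(s_*)$.

For $(c,s)$, let $s'$ be the least number $16^ks_*$ that is at least $\ell(c,s)$. By (18), $16s\le s'<16\ell(c,s)$. The parent is $(\pi_{s'}(c),s')$ if $s'<D/2$, and the top otherwise. In both cases the numerator in (12) is at most $6s'+1$. The capacity is $\ell(c,s)/4$, so $\gamma=O(1)$.

*Chain length.* Let $(c_1,s_1),(c_2,s_2),\dots$ be the intermediate accounts above the entry account of $i$, and put $c_0=i$. By (19),

$$\operatorname{dist}(i,c_{l-1})\le4(s_1+\dots+s_{l-1})\le s_l/2,$$

and hence $|\mathcal B_{c_l}(s_l)|\ge|\mathcal B_{c_{l-1}}(s_l)|\ge|\mathcal B_i(s_l/2)|$. Whenever $s_{l+2}$ exists, (18) yields

$$s_{l+2}\ge16s_{l+1}^{1+\beta}\ge16s_l^\beta s_{l+1}\ge16|\mathcal B_i(s_l/2)|.$$

Thus, for $j\ge1$, the inequality $s_l\ge2\rho_j(i)$ implies $s_{l+2}\ge16n_j(i)\ge2\rho_{j-1}(i)$. Starting from $\rho_{h(i)}(i)=0$, a chain with $2h(i)+1$ intermediate accounts would reach a scale of at least $2\rho_0(i)\ge D$. This is impossible. Hence $\Gamma_i=O_{a,\alpha}(h(i))$, and (15) is proved. ∎

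### B. Preliminary Knowledge

By conjugate duality, $\psi_i$ is convex with gradient $e_i$, and

$$\mu_i\|X_i(y)-X_i(y')\|^2\le(y-y')^T(e_i(y)-e_i(y')). \tag{20}$$

Consequently $X_i$ is Lipschitz, and $E=\nabla\Psi$ is $L$-Lipschitz with $L\le N/\mu$. Two published results are used.

**Lemma 2** ([14, Sec. 2.2]): Let $f$ be convex and differentiable, and let $0<\varepsilon\le1/2$. On any ball in $\mathbb R^m$, the deterministic ellipsoid method (bisection if $m=1$) finds a point with $f-\min f\le\varepsilon(\max f-\min f)$, the extrema being over the ball. It uses $O(m^2\log(1/\varepsilon))$ evaluations of $f$ and $\nabla f$.

**Lemma 3** ([12]): Suppose a deterministic algorithm receives $n$ distinct integers of unrestricted size one at a time, and must keep them sorted in an array of $6n$ cells. On some input it performs $\Omega(n\log^2n)$ placements and moves.

### C. Proof of Theorem 1

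*Step 1: One clearing.* Let $y^*$ be the zero of the frozen $E$ nearest to $y^0$. Then $g\le LY$. The case $g=0$ is immediate, so suppose $g>0$.

Let $y_\eta$ minimize $f_\eta$ on $\mathbb R^m$. Comparing $f_\eta(y_\eta)$ with $f_\eta(y^*)$, and using stationarity, gives

$$\|y_\eta-y^0\|\le\|y^*-y^0\|\le Y,\qquad\|E(y_\eta)\|\le\eta LY. \tag{21}$$

By strong convexity, $y_\eta$ lies in the ball (7), whose radius is $R=g/(\eta L)$. Since $\nabla f_\eta$ is $2L$-Lipschitz, $f_\eta$ varies by at most $4LR^2$ on that ball. The output $y^{(k)}$ of stage $k$ therefore satisfies

$$\tfrac12\eta L\|y^{(k)}-y_\eta\|^2\le\tfrac12\eta^5LR^2.$$

Thus $\|y^{(k)}-y_\eta\|\le\eta g/L\le\eta Y$, and

$$\|y^{(k)}-y^0\|\le2Y,\qquad\|E(y^{(k)})\|\le2\eta NY/\mu. \tag{22}$$

The search stops at the latest when $\eta\le\mu\delta/(8Y)$. By Lemma 2, stage $k$ uses $O(m^22^k)$ evaluations. Summing this geometric series, a clearing started by time $t$ costs $O(NK)$ messages.

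*Step 2: Silent states.* Deposits in an epoch begin only after a complete summation over the spanning tree. Every node has therefore reset its balances and slots before any account message of that epoch exists.

At a silent time, all nodes hold the same price $y$. No request has been issued and the top has not overflowed in the current epoch, since either event would have ended it. Likewise, $\delta\le Q(t)$.

Transfers conserve the sum of the balances. Rewrites of a given slot follow one route and so arrive in order. Hence the slot values add up to the sum of all deposits. By (8), this sum is $(E(y)-N\bar e)/\delta$, where $E$ now refers to the current data. Equation (11) gives $\sum_ir_i=E(y)$.

By the stopping test and (P1)–(P3),

$$\|r_i\|_\infty\le\delta/4+3\delta/4\le Q(t).$$

This proves (3). By (22), $y$ is within $3Y$ of a current multiplier. Summing (20) and using $\|E(y)\|\le\sqrt m\,NQ(t)$ proves (13).

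*Step 3: Messages.* Each switch enters at most one operation (8). If it enters one, it occurred after that epoch began, so $\delta\ge Q(t_k)/2$. Since $v\mapsto\min\{N,v\}$ is subadditive on $[0,\infty)$,

$$\sum_{\text{operations (8) up to }t}\min\{N,\|u\|_1\}\le2\sum_{t_k\le t}\omega_k. \tag{23}$$

The same inequality holds for each node separately.

Fix an epoch and a carrier. Let $I_c$ be the sum of the absolute amounts received by account $c$. A receipt increases $|z_c|$ by at most its absolute amount, and an overflow decreases $|z_c|$ by exactly the absolute amount sent. Consequently:

- the absolute amounts sent by $c$ add up to at most $I_c$;
- $c$ overflows at most $I_c/p_c$ times;
- the total variation of $z_c$ is at most $2I_c$.

By the first fact, $I_c$ is at most the sum of the absolute deposits made in the subtree of $c$.

A change of balance from $z$ to $z'$ affects at most $|z-z'|/\sigma_c+2$ consecutive slots. Rewriting them costs at most $36b_c+16|z-z'|/\sigma_c$ messages. Charge the first term to the transfer that caused the change. Entry accounts are rewritten without messages. Transfers and rewrites therefore cost at most

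$$36\sum_c\gamma(c)I_c\le36\sum_{i\in S}\Gamma_i\cdot(\text{sum of the absolute deposits at }i).$$

By (23), their total over all carriers and epochs is at most $72\sum_k\Gamma_{i_k}\omega_k$.

There are at most $2\sum_k\omega_k/N$ requests, each costing at most $N$ messages. A top overflow requires deposits of total absolute size at least $N/32$ in its epoch, so there are at most $64\sum_k\omega_k/N$ of them. A clearing caused by $Q(t)\le\delta$ requires $Q$ to have halved since the previous clearing began. There are at most $\log(Q(0)/Q(t))$ of these.

Adding the initial clearing and applying Step 1 proves (14). The bound $TM(t)$ follows because every nonsilent instant lies in the lifetime of some message.

*Step 4: Convergence.* Suppose switching stops and $Q\to0$. Every clearing terminates, so infinitely many occur. All sufficiently late ones use the final data and hence generate the same sequence $y^{(k)}$. If $g=0$, they all return the multiplier $y^0$.

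Otherwise, the stopping index is nondecreasing as $\delta$ decreases. If it stays bounded, the output is eventually constant and is a zero of $E$. If it tends to infinity, (21) shows that every limit point of the outputs is a zero of $E$ no farther from $y^0$ than $y^*$. The zero set is closed and convex, so every such point equals $y^*$. In both cases the prices converge to a multiplier, and the dispatch converges by (20).

Now let delays be bounded and $Q(t)=Q(0)e^{-\lambda t}$, and let $T_l$ be the start of clearing $l$. The following constants may depend on the instance. By Step 1, the result of clearing $l$ reaches all nodes by time $O(1+T_l)$. Since $Q$ halves in constant time, also $T_{l+1}=O(1+T_l)$.

Hence there is $c>0$ such that, for large $t$, every node holds a price from a clearing started after time $ct$. By (20), (22) and the stopping test,

$$\|x_i(t)-x_i^*\|^2\le\frac{3YN\,Q(ct)}{8\mu}.$$

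This is exponential convergence. ∎

### D. Lower Bound on the Number of Messages

Rescale so that $Q=1$. Let $\bar d$ be the mean load, which is also the multiplier, and put $w_i=y_i-r_i$. At a silent time, (3) gives

$$\sum_iw_i=N\bar d,\qquad|w_i-\bar d|\le2. \tag{24}$$

Only (24) is used below, so the bounds apply equally to reactive protocols that keep an exactly balanced dispatch within $2Q$ of the optimum at every node.

Suppose a step at a node causes $s$ messages. The nodes that act form a connected set containing that node and at most $s$ others. Outside this set, $w_i$ is unchanged. By (24), each $w_i$ changes by at most 5.

*Proof of Theorem 2, part 1).* Alternate phases of $8N$ upward steps and $8N$ downward steps at $o$. For $1\le j\le h(o)$, put

$$F_j=\sum_{i\notin A_j(o)}w_i.$$

Since $n_j\le N/2$, (24) gives $|F_j-(N-n_j)\bar d|\le2n_j\le N$. During a phase, $\bar d$ changes by 8. Therefore $F_j$ changes by at least $4N-2N=2N$.

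Consider one step with $s$ messages. It changes $F_j$ by at most $5s$. By the balance in (24), it also changes $F_j$ by at most $1+5n_j\le6n_j$. If $s<\rho_j$, it does not change $F_j$ at all, because every node outside $A_j(o)$ is at distance at least $\rho_j$ from $o$.

For $s\ge1$, let $j\ge1$ be the first index with $\rho_j\le s$. Then $n_{j+1}\le s$. By (5), the absolute changes of all the $F_l$ add up to at most

$$5s+6\sum_{l=j+1}^{h(o)}n_l\le17s.$$

For $s=0$, none of them changes. Summing over a phase gives $2Nh(o)\le17\sum s$. The average over its $8N$ steps is therefore at least $h(o)/68$. ∎

*Proof of Theorem 2, part 2).* We adapt the reduction of [11] to real-valued residuals. Start from any silent state with zero loads that the protocol has reached, and number the nodes along the path. During the next $N$ upward steps, (24) gives $w_i+3\in[1,6]$. Put $P_0=0$ and

$$P_i=\sum_{l\le i}(w_l+3).$$

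After $k$ steps, $P_N=3N+k$.

We build an algorithm for Lemma 3 with $n=N$. Begin with $3N$ dummy items, all smaller than the real ones. Give each node six consecutive array cells. Node $i$ stores the items of ranks $\lfloor P_{i-1}\rfloor+1,\dots,\lfloor P_i\rfloor$, packed to the left.

When an item arrives, raise the load at the node that holds its predecessor. Let the protocol fall silent, and store the items according to the new $P_i$.

If $s$ messages were sent, the acting nodes form an interval $[l,l']$ that contains the predecessor's node and satisfies $l'-l\le s$. The sum $P_i$ is unchanged for $i<l$ and increases by exactly one for $i\ge l'$. Items to the left of the interval keep their ranks, and items to the right gain one rank. All of these items therefore keep their cells. At most $6(s+1)$ items are placed or moved.

Erasing the dummy items gives a deterministic algorithm as in Lemma 3. Hence some sequence of $N$ upward steps has $\sum6(s+1)=\Omega(N\log^2N)$. Restore zero loads with $N$ downward steps and repeat. The average cost per step is $\Omega(\log^2N)$. ∎

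## References

[1] Y. Li, D. W. Gao, W. Gao, H. Zhang, and J. Zhou, "Double-mode energy management for multi-energy system via distributed dynamic event-triggered Newton-Raphson algorithm," *IEEE Trans. Smart Grid*, vol. 11, 2020.

[2] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and its application to economic dispatch of power systems," arXiv:1510.08579.

[3] L. Su, M. Li, V. Gupta, and G. Chesi, "Distributed resource allocation over time-varying balanced digraphs with discrete-time communication," arXiv:1907.13003.

[4] Y. Huang, X. Zeng, Z. Meng, and J. Sun, "Distributed event-triggered algorithm for convex optimization with coupled constraints," arXiv:2210.14415.

[5] X. Xu, X. Chen, D. Shi, and L. Shi, "Event-triggered dual gradient tracking for distributed resource allocation," arXiv:2511.13362.

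[6] H. Li, M. Shi, S. Qin, and M. Wang, "Distributed optimal resource allocation search: A dynamic event-triggered algorithm," arXiv:2606.03277.

[7] F. Yang, J. Liu, and X. Guan, "Distributed fixed-time optimal energy management for microgrids based on a dynamic event-triggered mechanism," *IEEE/CAA J. Autom. Sinica*, vol. 11, no. 12, pp. 2396–2407, 2024.

[8] J. Zhang, K. You, and T. Başar, "Distributed adaptive Newton methods with global superlinear convergence," arXiv:2002.07378.

[9] T. T. Doan, "Distributed time-varying resource allocation in open networks," arXiv:2611.31560.

[10] Y. Afek, B. Awerbuch, S. Plotkin, and M. Saks, "Local management of a global resource in a communication network," *J. ACM*, vol. 43, no. 1, 1996.

[11] Y. Emek and A. Korman, "New bounds for the controller problem," *Distrib. Comput.*, vol. 24, 2011.

[12] J. Bulánek, M. Koucký, and M. Saks, "Tight lower bounds for the online labeling problem," *SIAM J. Comput.*, vol. 44, no. 6, 2015.

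[13] A. Aggarwal, A. K. Chandra, and M. Snir, "Hierarchical memory with block transfer," in *Proc. 28th IEEE Symp. Foundations of Computer Science*, 1987.

[14] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, vol. 8, no. 3–4, 2015.
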